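\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4}
\usepackage{amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ot}{\otimes}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Hardness of Distance Estimation in the Clifford Hierarchy\\ and a Test for Semi-Clifford Gates at Every Level}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\cC_k$ be the $k$th level of the Clifford hierarchy on $n$ qubits. For every fixed $k\ge3$, we prove that estimating the distance from a unitary to $\cC_k$, to within a small constant depending only on $k$, takes $\Omega(n)$ queries to the unitary and its inverse. The problem is NP-hard when the unitary is given as a circuit. Both results hold for unitaries promised to be within distance $O(2^{-k/2})$ of $\cC_k$. The corresponding problem for Reed-Muller codes needs only a constant number of queries. In the other direction, for every $k$ we give a tolerant test for the semi-Clifford gates in $\cC_k$. It distinguishes distance $2^{-O(k)}\eps$ from distance $\eps$ with $2^{O(k)}/\eps^2$ queries to the unitary and its inverse, independently of $n$. Exponential dependence on $k$ is necessary.
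\end{abstract}

\maketitle

\section{Introduction}

The levels $\cC_1\subset\cC_2\subset\cdots$ of the Clifford hierarchy \cite{GC} are a quantum counterpart of low-degree polynomials. The first two are the Pauli and Clifford groups, and a diagonal gate $(-1)^f$ lies in $\cC_k$ exactly when $f$ has degree at most $k$. Low \cite{Low} showed that this structure can be used algorithmically. Extending results of Montanaro and Osborne for Pauli operators \cite{MO}, he learnt an unknown element of $\cC_k$ with polynomially many queries, for fixed $k$. He also found the element nearest to a unitary that is promised to be within distance about $2^{-k}$ of $\cC_k$.

The same paper takes up the question of how far a black-box unitary is from the Clifford group. It gives a test whose close and far cases differ by a factor of order $n$, asks whether this factor can be removed, and suggests extending the test to all levels. The classical theory gives reason to hope for a complete answer. Polynomials of any fixed degree can be tested with constantly many queries \cite{AKKLR}. Hatami and Lovett \cite{HL} showed that constantly many queries even suffice to estimate the distance from an arbitrary Boolean function to these polynomials, to any constant accuracy.

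Our first result is that the quantum counterpart of this last statement is false at every level above the second. For fixed $k\ge3$, estimating the distance to $\cC_k$ to within $8^{-k}/10$ takes $\Omega(n)$ queries, and it is NP-hard even when a circuit for the unitary is supplied (Theorem~\ref{thm:Hardness}). Consequently, unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no polynomial-time algorithm finds a circuit for a nearest element of $\cC_k$ to arbitrary constant accuracy. The hard unitaries have squared distance at most $2^{3-k}$ from $\cC_k$. The proof encodes rank minimisation over $\F$ in a cubic phase gate, and it needs no classification of the hierarchy.

Our second result is a quantum low-degree test of every degree. It applies to the semi-Clifford gates, which are the products $C_1\Theta C_2$ of two Cliffords and a diagonal gate. These are the gates suited to one-bit teleportation \cite{ZCC}, and they include the dyadic phase rotations and the multiply controlled NOT gates. For every $k$, we test closeness to the semi-Clifford part of $\cC_k$ with $2^{O(k)}/\eps^2$ queries (Theorem~\ref{thm:Testing}). The test is not told $C_1$ or $C_2$, and its close and far cases differ by a factor independent of $n$.

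Clifford tests whose cost is independent of $n$ were given by Wang \cite{Wang} and by Hinsche et al.~\cite{Hinsche}; see also \cite{GNW}. Bu, Gu and Jaffe \cite{BGJ} proposed a test for every level. The work closest to ours is that of Bao et al.~\cite{Bao}, who give a tolerant test for $\cC_3$ with a constant ratio between the two cases. Theorem~\ref{thm:Hardness} shows that such a ratio cannot be brought arbitrarily close to one at all distances. Their proof adapts an induction of Eisner and Tao \cite{ET}, and stops because $\cC_3$ is not a group. We use the same induction, with an extra check that places the relevant gates in a common group. We do not settle whether the whole of $\cC_k$ has a constant-query test for $k\ge4$.

For comparison, a nearest stabiliser state can be found to constant accuracy in polynomial time \cite{CGYZ}; related learning problems for Clifford unitaries are studied in \cite{Dutt}. The hardness results of \cite{LEO} concern a different problem, membership in the stabiliser polytope.

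Section~\ref{sec:definitions} fixes the notation. Section~\ref{sec:Hardness} proves the lower bounds, Section~\ref{sec:Testing} gives the test, and Section~\ref{sec:Conclusions} lists open problems. Supporting lemmas are proved in the appendices.

\section{The Clifford Hierarchy and Semi-Clifford Gates}
\label{sec:definitions}

We label the Hermitian Pauli operators $\sigma_p$ on $n$ qubits by $p\in\F^{2n}$, so that $\sigma_p\sigma_q\propto\sigma_{p+q}$ and $\sigma_p\sigma_q=(-1)^{[p,q]}\sigma_q\sigma_p$. Here $\propto$ means equality up to a phase and $[\cdot,\cdot]$ is the symplectic form. A subspace $L$ is \emph{Lagrangian} if $L=L^\perp$ for this form.

\begin{definition}[The Clifford hierarchy \cite{GC}]
The set $\cC_1$ consists of the operators $e^{i\theta}\sigma_p$. For $k\ge2$, a unitary $G$ belongs to $\cC_k$ if $G\sigma_pG^\dagger\in\cC_{k-1}$ for every $p$.
\end{definition}

The levels are nested and are finite up to phase. Each is closed under multiplication by Paulis and conjugation by Cliffords. The diagonal gates in each level form a group \cite{ZCC,CGK}.

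\begin{definition}[Semi-Clifford gates \cite{ZCC}]
A unitary $G$ is semi-Clifford if there is a Lagrangian $L$ such that $G^\dagger\sigma_cG\in\cC_1$ for all $c\in L$. We write $\cS_k$ for the set of semi-Clifford gates in $\cC_k$.
\end{definition}

This condition is equivalent to the factorisation $G=C_1\Theta C_2$ above \cite{ZCC}.

For operators on a $d$-dimensional space, or maps out of one, put $\ip{A}{B}=\tr(A^\dagger B)/d$ and $\|A\|^2=\ip{A}{A}$. We use the distance between unitaries from \cite{Low},
\[
D(U,V)=\sqrt{1-|\ip{U}{V}|^2}.
\]
It ignores phases, is unitarily invariant and obeys the triangle inequality. In particular $D(UV,U'V')\le D(U,U')+D(V,V')$. For a suitable phase of $V$ we have $\|U-V\|\le\sqrt2\,D(U,V)$. For any operator $A$, let
\[
F_k(A)=\max_{G\in\cC_k}|\ip{G}{A}|.
\]
Then $F_k$ obeys the triangle inequality, and $D(U,\cC_k)^2=1-F_k(U)^2$ for unitary $U$.

The Pauli averaging formula $\Ex_p\,\sigma_pA\sigma_p=\ip{I}{A}I$ gives, for all operators $A$ and $B$,
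\begin{equation}
\label{eq:twirl}
|\ip{A}{B}|^2=\Ex_p\ip{A\sigma_pA^\dagger}{B\sigma_pB^\dagger}.
\end{equation}
To \emph{Pauli sample} $U$, apply it to half of a maximally entangled state and measure in the Bell basis \cite{MO,Low}. This takes one query and returns $p$ with probability $\mu_U(p)=|\ip{\sigma_p}{U}|^2$. Expanding $U$ in the Pauli basis, and then using Parseval's identity, gives
\begin{equation}
\label{eq:fourier}
\sum_p\mu_U(p)(-1)^{[c,p]}=\ip{\sigma_c}{U\sigma_cU^\dagger},\qquad
\sum_p\mu_U(p)^2=\Ex_c|\ip{\sigma_c}{U\sigma_cU^\dagger}|^2.
\end{equation}

Low showed that distinct elements of $\cC_k$ are well separated. We need a version of this for a single block of a gate.

\begin{lemma}
\label{lem:Rigidity}
Split the qubits into a control register and a data register, and let $J=\ket{t}\ot I$ for a basis state $\ket t$ of the controls. Let $G\in\cC_k$ act on all the qubits and let $K\in\cC_k$ act on the data. If $|\ip{GJ}{JK}|>1-4^{1-k}$, then $GJ\propto JK$.

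In particular, taking no controls, any $G,K\in\cC_k$ satisfy either $G\propto K$ or $D(G,K)\ge2^{1-k}$.
\end{lemma}

We prove this in Appendix~\ref{sec:ProofRigidity}.

\section{Hardness of Finding the Nearest $\cC_k$ Element}
\label{sec:Hardness}

Fix $k\ge3$. An instance of \emph{rank minimisation} consists of $m\times m$ matrices $M_0,M_1,\dots,M_N$ over $\F$. We write
\[
M(y)=\sum_{i=1}^Ny_iM_i,\qquad \rho=\min_{y\in\F^N}\rank\bigl(M_0+M(y)\bigr).
\]
We will build a unitary whose distance from $\cC_k$ distinguishes $\rho\le1$ from $\rho\ge12$.

\subsection{A Family of $\cC_k$ Operations}

The control register has $\ell=k-2$ qubits, with basis $t\in\F^\ell$, and $\one$ denotes the all-ones string. The data register has basis
\[
(x,u,v,z,u',v',e),\qquad x\in\F,\quad u,v,u',v'\in\F^m,\quad z\in\F^N,\quad e\in\F^q.
\]
The register $e$ stays idle until Section~\ref{sec:LowerBounds}. Define
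\[
f=u^TM(z)v+x\,(u\cdot u'+v\cdot v'),\qquad \Phi=(-1)^f\in\cC_3.
\]
For a vector $y$ and a matrix $M$, let $Y_{y,M}$ be the CNOT circuit
\[
z\mapsto z+xy,\qquad u'\mapsto u'+Mv,\qquad v'\mapsto v'+M^Tu.
\]
The next lemma combines a controlled linear map with a cubic phase. This is modelled on the seven-qubit gate of Gottesman and Mochon, reported in \cite{BS}, which lies in $\cC_3$ and is not semi-Clifford.

\begin{lemma}
\label{lem:Family}
For every $y\in\F^N$, the following gate belongs to $\cC_k$:
\[
G_y=\sum_{t\ne\one}\proj{t}\ot\Phi+\proj{\one}\ot Y_{y,M(y)}\Phi.
\]
\end{lemma}
\begin{proof}
Put $s=(t,x,u,v,e)$ and consider gates
\[
\Gamma(\phi,\alpha,\beta)=\sum_s\proj{s}\ot(-1)^{\phi(s)}X^{\alpha(s)}Z^{\beta(s)},
\]
where the Pauli operators act on $(z,u',v')$. Write $\partial_h\phi(s)=\phi(s+h)+\phi(s)$. For a Pauli $P=X^hZ^g\ot X^aZ^b$, moving $P$ to the left gives
\begin{equation}
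\label{eq:conj}
\begin{split}
\Gamma(\phi,\alpha,\beta)\,P\,\Gamma(\phi,\alpha,\beta)^\dagger&=P\,\Gamma(\phi',\partial_h\alpha,\partial_h\beta),\\
\phi'(s)&=\partial_h\phi(s)+\alpha(s)\cdot\partial_h\beta(s)+a\cdot\beta(s+h)+b\cdot\alpha(s+h).
\end{split}
\end{equation}
It follows by induction on $j\ge1$ that
\begin{equation}
\label{eq:degrees}
\deg\phi\le j,\quad \deg\alpha\le j-1,\quad \deg\beta\le\min(1,j-1)
\quad\Longrightarrow\quad\Gamma(\phi,\alpha,\beta)\in\cC_j.
\end{equation}
Indeed, the gate is a Pauli for $j=1$, and \eqref{eq:conj} takes the bounds for $j$ to those for $j-1$.

Now let $M=M(y)$. Then $G_y=\Gamma(0,\alpha,\beta)$ with
\[
\alpha=t_1\cdots t_\ell\,\bigl(xy,\;Mv,\;M^Tu\bigr),\qquad
\beta=\bigl((u^TM_iv)_{i=1}^N,\;xu,\;xv\bigr).
\]
These have degrees at most $k-1$ and $2$. The function $\partial_h\beta$ is affine. The inner product of its linear part with $(xy,Mv,M^Tu)$ is
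\[
x\,(h_u^TMv+u^TMh_v)+(h_xu+xh_u)^TMv+u^TM(h_xv+xh_v)=0,
\]
because each term occurs twice. Only the constant part of $\partial_h\beta$ therefore contributes to $\alpha\cdot\partial_h\beta$, and so $\deg\phi'\le k-1$. Hence $(\phi',\partial_h\alpha,\partial_h\beta)$ satisfies the hypothesis of \eqref{eq:degrees} with $j=k-1$, and $G_yPG_y^\dagger\in\cC_{k-1}$.
\end{proof}

\subsection{Encoding Rank Minimisation}

Let $W=Y_{0,M_0}$. We next show that if an element of $\cC_k$ equals $\Phi$ on all blocks but the last, then its last block can correlate with $W\Phi$ only when $\rho$ is small.

\begin{lemma}
\label{lem:Converse}
Let $G=\sum_t\proj{t}\ot G_t$ belong to $\cC_k$. Suppose that $G_t\propto\Phi$ for $t\ne\one$, and write $G_\one=Y\Phi$. Then $|\ip{Y}{W}|\le2^{-\rho/2}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:Peel} shows that $Y\in\cC_{k-\ell}=\cC_2$. For a string $h$ on the data register, let $K_h=\Phi X^h\Phi^\dagger=X^h(-1)^{\partial_hf}$, which is a Clifford. The gate $G(I\ot X^h)G^\dagger\in\cC_{k-1}$ has blocks $K_h$ for $t\ne\one$, and its last block is $YK_hY^\dagger$. A second use of Lemma~\ref{lem:Peel} gives $YK_hY^\dagger K_h^\dagger\in\cC_1$. So the binary matrices by which $Y$ and $K_h$ act on Pauli labels commute.

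Since $f$ is cubic, $H(h,a,b)=\partial_h\partial_a\partial_bf$ is a symmetric trilinear form. Let $H_h$ be the matrix of $H(h,\cdot,\cdot)$. Listing the $X$ part of a label first, the two commuting matrices are
\[
\widehat Y=\begin{pmatrix}A&*\\ *&A'\end{pmatrix},\qquad
\widehat K_h=\begin{pmatrix}I&0\\H_h&I\end{pmatrix}.
\]
The lower left blocks of their two products give $H_hA=A'H_h$, that is, $H(h,Aa,b)=H(h,a,A'^Tb)$. The right side is symmetric in $h$ and $a$, so
\begin{equation}
\label{eq:centroid}
H(h,Aa,b)=H(Ah,a,b)\qquad\text{for all }h,a,b.
\end{equation}

Take $h$ to be the unit vector of the register $x$, and let $y$ be the $z$ component of $Ah$. Take $a$ to be supported on the register $v$ and $b$ on the register $u$. Only the monomials $xu_ju'_j$ of $f$ contribute to the left side of \eqref{eq:centroid}, and only those of $u^TM(z)v$ contribute to the right. The equation becomes
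\[
b\cdot(Aa)_{u'}=b^TM(y)a.
\]
Thus the block of $A$ that maps $v$ to $u'$ is $M(y)$. The same block of $\widehat W$ is $M_0$, so $\rank(\widehat Y+\widehat W)\ge\rho$. By \eqref{eq:twirl},
\[
|\ip{Y}{W}|^2\le\Pr_p\bigl[\widehat Yp=\widehat Wp\bigr]\le2^{-\rho}.\qedhere
\]
\end{proof}

We now give the last block so little weight that changing any other block is never worthwhile. Put
\[
w=4^{1-k},\qquad \tau_k=1-2^{2-k},\qquad
\widetilde U=\sum_{t\ne\one}\proj{t}\ot\Phi+w\proj{\one}\ot W\Phi.
\]

\begin{lemma}
\label{lem:Weighted}
$\tau_k+8\cdot8^{-k}\,4^{-\rho}\le F_k(\widetilde U)\le\tau_k+16\cdot8^{-k}\,2^{-\rho/2}$.
\end{lemma}
\begin{proof}
Note that $\tau_k=1-2^{-\ell}$ and $2^{-\ell}w=16\cdot8^{-k}$.

For the lower bound, choose $y$ such that $R=M_0+M(y)$ has rank $\rho$. The permutations $Y_{y,M(y)}$ and $W$ agree whenever $x=0$, $Rv=0$ and $R^Tu=0$. Their inner product is therefore at least $4^{-\rho}/2$. The gate $G_y$ of Lemma~\ref{lem:Family} then gives the bound.

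For the upper bound, let $G\in\cC_k$ and $J_t=\ket t\ot I$. We have
\[
\ip{G}{\widetilde U}=2^{-\ell}\Bigl(\sum_{t\ne\one}\ip{GJ_t}{J_t\Phi}+w\ip{GJ_\one}{J_\one W\Phi}\Bigr),
\]
and each inner product on the right has modulus at most one. If one of those with $t\ne\one$ has modulus at most $1-w$, then $|\ip{G}{\widetilde U}|\le\tau_k$. Otherwise Lemma~\ref{lem:Rigidity} gives $GJ_t\propto J_t\Phi$ for every $t\ne\one$. Since $G$ is unitary it is then block diagonal, and Lemma~\ref{lem:Converse} bounds the last inner product by $2^{-\rho/2}$.
\end{proof}

\subsection{Query and Time Lower Bounds}
\label{sec:LowerBounds}

The operator $\widetilde U$ is not unitary, so we replace the weight $w$ by a gate that the hierarchy can hardly tell apart from it. By Lemma~\ref{lem:Noise}, for every $q$ that is large enough in terms of $k$, there is a diagonal $\pm1$ gate $E$ on the register $e$ such that
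\begin{equation}
\label{eq:noise}
F_k\bigl(B\ot(E-wI)\bigr)\le8^{-k}/4
\end{equation}
for all $B$ of operator norm at most one on the other qubits. Our hard instance is the signed permutation matrix
\begin{equation}
\label{eq:instance}
U=\sum_{t\ne\one}\proj{t}\ot\Phi+\proj{\one}\ot EW\Phi.
\end{equation}
For the query bound we use the following result of Childs, Hung and Li.

\begin{theorem}[\cite{CHL}, Theorem 4.16]
\label{thm:CHL}
Let $R\in\F^{N\times N}$ be given by the oracle $\ket{z,z'}\mapsto\ket{z,z'+Rz}$. Distinguishing $\rank R=N$ from $\rank R\le N/2$ with bounded error requires $\Omega(N)$ quantum queries.
\end{theorem}

\begin{theorem}
\label{thm:Hardness}
Fix $k\ge3$ and let $\tau_k=1-2^{2-k}$. Consider the problem of deciding which of the following holds for an $n$-qubit unitary $U$, given that one does:
\begin{enumerate}
\item[a)] CLOSE: $F_k(U)\ge\tau_k+8^{-k}$;
\item[b)] FAR: $\tau_k\le F_k(U)\le\tau_k+8^{-k}/2$.
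\end{enumerate}
Any quantum algorithm that succeeds with probability at least $2/3$ makes $\Omega(n)$ queries to $U$ and $U^\dagger$, even if controlled queries are allowed. If $U$ is given as a circuit of signed permutation gates, each acting on $O_k(1)$ qubits, the problem is NP-hard.
\end{theorem}
\begin{proof}
Take $U$ from \eqref{eq:instance}. By \eqref{eq:noise}, $|F_k(U)-F_k(\widetilde U)|\le8^{-k}/4$. The same bound with $B=I$ shows that $\tr E>0$. Since $\tr W\ge0$, it follows that $F_k(U)\ge\ip{I\ot\Phi}{U}\ge\tau_k$. Lemma~\ref{lem:Weighted} now shows that $U$ is CLOSE if $\rho\le1$ and FAR if $\rho\ge12$.

By Lemma~\ref{lem:MinRank}, it is NP-hard to distinguish these two ranges of $\rho$. We may fix $q$ and $E$ in terms of $k$ alone, and then a circuit for $U$ can be written down in polynomial time. This proves NP-hardness.

For the query bound, let $R$ be as in Theorem~\ref{thm:CHL}. Choose $b\in\F^N$ uniformly and use the instance
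\[
M(y)=\operatorname{diag}(Ry)\ot I_{12},\qquad M_0=\operatorname{diag}(b)\ot I_{12}.
\]
If $R$ is invertible then $\rho=0$. If $\rank R\le N/2$ then, except with probability at most $2^{-N/2}$, the vector $b$ is outside the image of $R$ and $\rho\ge12$. Only $\Phi$ depends on $R$, and we can apply it by computing $Rz$, applying the phase and uncomputing. So two queries to $R$ simulate a query to $U$ or $U^\dagger$, controlled or not. The number of qubits is $n=49N+k-1+q$, and every large $n$ has this form with $q=O_k(1)$. Theorem~\ref{thm:CHL} gives the bound $\Omega(n)$.
\end{proof}

In both cases $D(U,\cC_k)^2\le2^{3-k}$. Since $F_k(U)\ge1/2$, the distances in the two cases differ by at least $8^{-k}/4$. Both lower bounds therefore apply to estimating $D(U,\cC_k)$ to within $8^{-k}/10$. There is also a consequence for learning.

\begin{corollary}
Fix $k\ge3$. Suppose that a polynomial-time quantum algorithm, given a circuit for $U$ with $F_k(U)\ge\tau_k$, outputs with probability at least $2/3$ a circuit for some $G\in\cC_k$ with $|\ip{G}{U}|\ge F_k(U)-8^{-k}/4$. Then $\mathrm{NP}\subseteq\mathrm{BQP}$.
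\end{corollary}
\begin{proof}
Swap tests on the Choi states of $G$ and $U$ estimate $|\ip{G}{U}|$ to any constant accuracy. This decides between the two cases of Theorem~\ref{thm:Hardness}.
\end{proof}

\section{Semi-Clifford Testing}
\label{sec:Testing}

We now turn to testing $\cS_k$. The test is built from two checks on a unitary $U$. We write $V_a=U\sigma_aU^\dagger$.
\begin{itemize}
\item \emph{Equality check.} Pauli sample $U$ twice, and fail if the outcomes differ. This is the Pauli test of \cite{MO}.
\item \emph{Commutation check.} Let $\nu_U$ be the distribution obtained by choosing $a,b\in\F^{2n}$ uniformly and Pauli sampling $V_a\sigma_bV_a\sigma_b$. Draw $c$ and $p$ independently from $\nu_U$, and fail if $[c,p]=1$.
\end{itemize}
These use two and eight queries respectively. The commutation check is useful because of the following identity.

\begin{lemma}
\label{lem:Nu}
For every $c\in\F^{2n}$,
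\[
\Pr_{p\sim\nu_U}\bigl[[c,p]=1\bigr]=\tfrac12\,\Ex_a\,D(\sigma_c,V_a\sigma_cV_a)^2.
\]
\end{lemma}
\begin{proof}
Fix $a$, and put $B=V_a\sigma_bV_a\sigma_b$ and $Q=V_a\sigma_cV_a$. By \eqref{eq:fourier} and cyclicity of the trace,
\[
\sum_p\mu_B(p)(-1)^{[c,p]}=(-1)^{[b,c]}\ip{\sigma_b}{Q\sigma_bQ}=\sum_p\mu_Q(p)(-1)^{[b,p+c]}.
\]
The average of this over $b$ is $\mu_Q(c)=1-D(\sigma_c,Q)^2$. Now average over $a$.
\end{proof}

One round of the level $k$ test is as follows.
\begin{enumerate}
\item Choose $a_1,\dots,a_{k-1}$ uniformly and independently. Put $U_0=U$ and $U_i=U_{i-1}\sigma_{a_i}U_{i-1}^\dagger$.
\item Run the commutation check on each of $U_0,\dots,U_{k-2}$.
\item Run the equality check on $U_{k-1}$.
\end{enumerate}
Each use of $U_i$ or its inverse costs $2^i$ queries, so a round costs at most $5\cdot2^k$. Let $\Delta_k(U)^2$ be the expected number of checks that fail, and let $\kappa(U)^2$ be the probability that the commutation check on $U$ fails. Then
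\begin{equation}
\label{eq:recursion}
\Delta_1(U)^2=1-\sum_p\mu_U(p)^2,\qquad
\Delta_k(U)^2=\kappa(U)^2+\Ex_a\,\Delta_{k-1}(V_a)^2.
\end{equation}

\begin{theorem}
\label{thm:Inverse}
For all $k,n\ge1$ and every $n$-qubit unitary $U$,
\[
2^{-k-1}\Delta_k(U)\le D(U,\cS_k)\le8^k\Delta_k(U).
\]
\end{theorem}
\begin{proof}
We start with the first inequality. Let $G\in\cS_k$, where $k\ge2$, and let $L$ be its Lagrangian. Each $G\sigma_aG^\dagger$ conjugates $\sigma_c$ to $\pm\sigma_c$ for all $c\in L$, and so belongs to $\cS_{k-1}$. By Lemma~\ref{lem:Nu}, $\nu_G$ is supported on $L^\perp=L$, so the commutation check on $G$ never fails. A Pauli always passes the equality check. By induction, no check ever fails on an element of $\cS_k$.

Now suppose that $D(U,G)=\eps$ with $G\in\cS_k$. Replacing $G$ by $U$ moves $U_i$ by at most $2^i\eps$, and moves each operator sampled in its commutation check by at most $2^{i+2}\eps$. An outcome that has probability zero in a pure state $\psi_0$ has probability at most $1-|\langle\psi_0|\psi\rangle|^2$ in $\psi$. Each check measures a product of two Choi states, so
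\[
\Delta_k(U)^2\le\sum_{i=0}^{k-2}2\,(2^{i+2}\eps)^2+2\,(2^{k-1}\eps)^2\le4^{k+1}\eps^2.
\]

The second inequality is trivial if $\Delta_k(U)>8^{-k}$. It therefore suffices to prove, by induction on $k$, that
\begin{equation}
\label{eq:induction}
\Delta_k(U)\le8^{-k}\quad\Longrightarrow\quad D(U,\cS_k)\le4^k\Delta_k(U).
\end{equation}
For $k=1$ this follows from $\max_p\mu_U(p)\ge\sum_p\mu_U(p)^2$. Let $k\ge2$, assume that $\Delta=\Delta_k(U)\le8^{-k}$, and put
\[
\delta=4^k\Delta/2,\qquad s=2^{2-k},\qquad \gamma=s^2/32=2^{-2k-1}.
\]
Then $\delta\le s/8$ and $\Delta<\gamma$.

\emph{Step 1: approximating the conjugates.} Call $a$ \emph{good} if $\Delta_{k-1}(V_a)\le2\Delta$. By \eqref{eq:recursion} and Markov's inequality, at least three quarters of all $a$ are good. For each good $a$, the inductive hypothesis gives $G_a\in\cC_{k-1}$ with $D(V_a,G_a)\le\delta$. Define the subspace
\[
\Lambda=\{c:\ G_a\sigma_cG_a^\dagger=\pm\sigma_c\text{ for every good }a\}.
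\]

\emph{Step 2: $\Lambda$ contains a Lagrangian.} We claim that
\begin{equation}
\label{eq:gap}
c\notin\Lambda\quad\Longrightarrow\quad\Pr_{p\sim\nu_U}\bigl[[c,p]=1\bigr]\ge\gamma.
\end{equation}
Fix $c\notin\Lambda$ and put $d(a)=D(\sigma_c,V_a\sigma_cV_a)$. For some good $a_0$, the operators $\sigma_c$ and $G_{a_0}\sigma_cG_{a_0}^\dagger$ are not proportional. Both lie in $\cC_{k-1}$, so by Lemma~\ref{lem:Rigidity} they are at distance at least $s$. Hence $d(a_0)\ge s-2\delta\ge s/2$. Since $V_{a+b}\propto V_aV_b$, we also have $d(a+b)\le d(a)+d(b)$. Averaging $d(a_0)\le d(a)+d(a+a_0)$ over $a$ gives $\Ex_a\,d(a)\ge s/4$. Lemma~\ref{lem:Nu} and Jensen's inequality now give \eqref{eq:gap}.

Let $\pi$ be the probability that a sample from $\nu_U$ lies outside $\Lambda$. By \eqref{eq:gap}, $\kappa(U)^2\ge\pi\gamma$. Suppose that some $c\in\Lambda^\perp$ were outside $\Lambda$. Then $[c,p]=1$ would force $p\notin\Lambda$, so \eqref{eq:gap} would give $\pi\ge\gamma$. This would imply $\Delta\ge\kappa(U)\ge\gamma$, a contradiction. Therefore $\Lambda^\perp\subseteq\Lambda$. In particular the symplectic form vanishes on $\Lambda^\perp$, so $\Lambda^\perp$ extends to a Lagrangian $L$, and $L=L^\perp\subseteq\Lambda$.

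\emph{Step 3: rounding inside a group.} Let $\cG$ consist of the gates in $\cC_{k-1}$ that conjugate $\sigma_c$ to $\pm\sigma_c$ for all $c\in L$. After a Clifford change of basis that takes $L$ to the $Z$-type Paulis, $\cG$ is the set of products $X^h\Theta$ with $\Theta$ diagonal and in $\cC_{k-1}$. These diagonal gates form a group that is normalised by the Paulis, so $\cG$ is a group. By Step 2 it contains $G_a$ for every good $a$.

Every label is a sum of two good labels, since more than half of the labels are good. So every $V_a$ is within distance $2\delta<s/3$ of $\cG$. Lemma~\ref{lem:Round}, with $j=k-1$, gives a unitary $G$ with $D(U,G)\le2\delta=4^k\Delta$ and $G\sigma_aG^\dagger\in\cG$ for all $a$. Thus $G\in\cC_k$. For $c\in L$, the operator $G^\dagger\sigma_cG$ commutes or anticommutes with every Pauli, and so lies in $\cC_1$. Hence $G\in\cS_k$, which proves \eqref{eq:induction}.
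\end{proof}

\begin{theorem}
\label{thm:Testing}
Let $k\ge1$ and $0<\eps<1$. Suppose that $U$ satisfies one of
\begin{enumerate}
\item[a)] CLOSE: $D(U,\cS_k)\le\eps/(4\cdot16^k)$;
\item[b)] FAR: $D(U,\cS_k)\ge\eps$.
\end{enumerate}
We can decide which, with probability at least $2/3$, using $2^{O(k)}/\eps^2$ queries to $U$ and $U^\dagger$ and $O(n)$ other gates per query. Elements of $\cS_k$ are always reported as CLOSE.
\end{theorem}
\begin{proof}
Put $\theta=\eps^2/64^k$. By Theorem~\ref{thm:Inverse}, the expected number of failed checks in a round is at most $\theta/4$ in the first case and at least $\theta$ in the second. At most $k$ checks can fail in a round. Run $O(k/\theta)$ rounds and report CLOSE if the average number of failures is below $\theta/2$. The Chernoff bound gives the stated success probability.
\end{proof}

Since $\cS_k\subseteq\cC_k$, the test rejects every unitary that is far from $\cC_k$. Its cost cannot be made subexponential in $k$:

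\begin{lemma}
If $n$ is large enough in terms of $k$, then distinguishing $U\in\cS_k$ from $D(U,\cC_k)\ge1/2$ with probability at least $2/3$ takes at least $2^k$ queries.
\end{lemma}
\begin{proof}
Take $U=(-1)^g$. If $g$ is a uniformly random polynomial of degree at most $k$, then $U\in\cS_k$. Any $2^{k+1}-1$ values of such a $g$ are independent, because the dual Reed-Muller code has distance $2^{k+1}$. If instead $g$ is a uniformly random function, then $D(U,\cC_k)\ge1/2$ with probability tending to one, by Lemma~\ref{lem:Noise} with $w=0$. The acceptance probability after $Q$ queries is a polynomial of degree at most $2Q$ in the entries of $U$. For $Q<2^k$ it has the same mean in both cases.
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:Conclusions}

The analogy between the Clifford hierarchy and Reed-Muller codes gives a constant-query test of every degree for semi-Clifford gates. For the full hierarchy, it fails for distance estimation from the third level onwards: at a small constant accuracy this needs linearly many queries and is NP-hard.

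The gap in Theorem~\ref{thm:Hardness} is of order $8^{-k}$, and we do not know whether hardness persists for a gap independent of $k$. There is also room between the radius $2^{-k}$ of the learning algorithm in \cite{Low} and the radius $2^{-k/2}$ of our hard instances. The true query complexity may be a power of $n$ that grows with $k$.

The proof of Theorem~\ref{thm:Inverse} uses the semi-Clifford condition to place the gates $G_a$ in one group inside $\cC_{k-1}$. A constant-query test for all of $\cC_k$ along these lines would need a replacement for that step.

\appendix
\section{Proof of Lemma~\ref{lem:Rigidity}}
\label{sec:ProofRigidity}

\begin{proof}[Proof of Lemma~\ref{lem:Rigidity}]
After adjusting the phase of $G$, the hypothesis says that $\delta=\|GJ-JK\|<2^{3/2-k}$. We show by induction on $k$ that this implies $GJ\propto JK$, following the uniqueness argument of \cite{Low}. For $k=1$, the isometries $GJ$ and $JK$ are either proportional or orthogonal, and orthogonality would give $\delta=\sqrt2$.

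Let $k\ge2$ and $A=G^\dagger JK$, so that $\|A-J\|=\delta$. For a Hermitian Pauli $P$ on the data and a string $g$ on the controls, put $Q=(-1)^{g\cdot t}Z^g\ot P$. Then $QJ=JP$, and so
\[
\|(GQG^\dagger)J-J(KPK^\dagger)\|=\|QA-AP\|\le2\delta.
\]
Both $GQG^\dagger$ and $KPK^\dagger$ are in $\cC_{k-1}$, so the inductive hypothesis gives $QA=\lambda AP$ for a phase $\lambda$. Since $Q^2$ and $P^2$ are identities, $\lambda=\pm1$. Since $2\delta<2$, we must have $\lambda=1$.

Taking $P=I$ and all $g$ shows that $A=JA_0$ for an operator $A_0$ on the data. Taking all $P$ then shows that $A_0$ commutes with every Pauli, so it is a scalar. Hence $GJ\propto JK$.

The last statement of the lemma follows from $D(G,K)^2\ge1-|\ip{G}{K}|$.
\end{proof}

\section{Auxiliary Lemmas}

Our first lemma says that a gate which acts on only one of $2^\ell$ blocks must lie $\ell$ levels lower.

\begin{lemma}
\label{lem:Peel}
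Let $j>\ell\ge1$ and let $B=\sum_{t\in\F^\ell}\proj t\ot B_t$ belong to $\cC_j$. If $B_t\propto K$ for all $t\ne\one$ and $B_\one\propto YK$, then $Y\in\cC_{j-\ell}$.
\end{lemma}
\begin{proof}
The blocks of a block diagonal element of $\cC_j$ are in $\cC_j$. This is clear for $j=1$, and follows for larger $j$ by induction, on conjugating the Paulis $I\ot P$.

Let $X_1$ flip the first control, and let $t'$ be $t$ with its first bit flipped. The gate $BX_1B^\dagger X_1\in\cC_{j-1}$ has blocks $B_tB_{t'}^\dagger$. Its restriction to $t_1=1$ is therefore an element of $\cC_{j-1}$ with $\ell-1$ controls. The last block of this restriction is proportional to $Y$, and its other blocks are phases. Repeating this step $\ell$ times in all proves the lemma.
\end{proof}

Next we show that random signs of mean $w$ act like the scalar $w$ in correlations with $\cC_k$. The proof is the usual Cauchy-Schwarz argument for Gowers norms; see \cite{BGJ} for its use with Pauli derivatives.

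\begin{lemma}
\label{lem:Noise}
Fix $k\ge1$, $w\in[0,1]$ and $\eta>0$. Let $E$ be a diagonal gate on $q$ qubits whose entries are independent signs of mean $w$. With probability tending to one as $q\to\infty$, we have $F_k(B\ot(E-wI))\le\eta$ for every $B$ of operator norm at most one, on any number of further qubits.
\end{lemma}
\begin{proof}
Let $\cC_0$ be the set of phases. Regard a real function $g$ on $\F^q$ as a diagonal operator, and let $N_j(g)$ be the supremum of $F_j(B\ot g)$ over all such $B$. Then $N_0(g)\le|\Ex_e\,g(e)|$. Put $g_h(e)=g(e)g(e+h)$.

Let $G\in\cC_j$ with $j\ge1$, and let $A=B\ot g$. By \eqref{eq:twirl},
\[
|\ip{G}{A}|^2=\Ex_p\ip{G\sigma_pG^\dagger\sigma_p}{A\sigma_pA^\dagger\sigma_p}.
\]
The first argument on the right lies in $\cC_{j-1}$. The second is $B'\ot g_h$, where $B'$ has operator norm at most one and $h$ is the $X$ part of $\sigma_p$ on the $q$ qubits. Thus $N_j(g)^2\le\Ex_h\,N_{j-1}(g_h)$. Iterating with Jensen's inequality gives
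\[
N_k(g)^{2^{k+1}}\le\Ex_{e,h_1,\dots,h_{k+1}}\prod_{\omega\in\F^{k+1}}g\Bigl(e+\sum_i\omega_ih_i\Bigr).
\]
Take $g=E-wI$, whose values are independent, have mean zero and are bounded by two. When $h_1,\dots,h_{k+1}$ are linearly independent, the product has mean zero over the choice of $E$. They are dependent with probability at most $2^{k+1-q}$. So the mean of the right side tends to zero, and Markov's inequality finishes the proof.
\end{proof}

Hardness of rank minimisation with a gap is known; see Guruswami, Ren and Tang \cite{GRT}, who build on work of Khot and Saket. We include a proof of the affine version that we need. It uses moment matrices, as in \cite{GRT}, and the flat extension argument of Curto and Fialkow \cite{CF}.

\begin{lemma}
\label{lem:MinRank}
For rank minimisation over $\F$, it is NP-hard to distinguish $\rho\le1$ from $\rho\ge12$.
\end{lemma}
\begin{proof}
Take a 3SAT formula in variables $x_i$. Let $R_j$ be the space of Boolean functions of degree at most $j$. For each clause $C$, let $g_C\in R_3$ vanish exactly when $C$ is satisfied. Consider the linear functionals $\lambda:R_{26}\to\F$ with
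\[
\lambda(1)=1,\qquad \lambda(g_Ch)=0\quad\text{for all }C\text{ and all }h\in R_{23}.
\]
If there are none, the formula is unsatisfiable and we output a fixed instance with $\rho=12$. Otherwise, the matrices of the forms $(g,h)\mapsto\lambda(gh)$ on $R_{13}$ make up an affine space, which can be computed in polynomial time. This is our instance. Evaluation at a satisfying assignment gives a matrix of rank one.

Conversely, suppose that some $\lambda$ gives rank at most $11$. The ranks of its form on $R_2,\dots,R_{13}$ are positive and nondecreasing. So for some $2\le j\le12$, the ranks on $R_j$ and $R_{j+1}$ are equal. Let $Q$ be the quotient of $R_{j+1}$ by the radical of the form on that space. The induced form on $Q$ is nondegenerate, and equality of the ranks shows that $R_j$ maps onto $Q$.

Define $A_i[g]=[x_ig]$ for $g\in R_j$. This is well defined, because $[g]=0$ implies $\lambda(x_igh)=0$ for all $h\in R_j$. The operators $A_i$ are self-adjoint, and the pairing of $A_iA_l[g]$ with $[h]$ is $\lambda(x_ix_lgh)$ for $g,h\in R_j$. Hence they commute and are idempotent, so they are simultaneously diagonalisable over $\F$. We have $[1]\ne0$ and $g_C(A_1,A_2,\dots)[1]=[g_C]=0$ for every $C$. The eigenvalues on any joint eigenspace in which $[1]$ has a nonzero component therefore form a satisfying assignment.
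\end{proof}

The last lemma is the rounding step of \cite{ET,Bao}, stated for any group inside the hierarchy.

\begin{lemma}
\label{lem:Round}
Let $j\ge1$, and let $\cG\subseteq\cC_j$ be a group that contains the phases. Suppose that $D(U\sigma_aU^\dagger,\cG)\le\delta<2^{1-j}/3$ for every $a$. Then there is a unitary $G$ such that $D(U,G)\le\delta$ and $G\sigma_aG^\dagger\in\cG$ for every $a$.
\end{lemma}
\begin{proof}
Choose $g_a\in\cG$ within distance $\delta$ of $V_a=U\sigma_aU^\dagger$, with its phase such that $\|g_a-V_a\|\le\sqrt2\delta$. Then $D(g_ag_b,g_{a+b})\le3\delta$, so Lemma~\ref{lem:Rigidity} gives $g_ag_b\propto g_{a+b}$. In particular $g_0$ and every $g_a^2$ are scalars, and so $g_ag_bg_a^\dagger g_b^\dagger=\pm I$. This commutator is within $4\sqrt2\delta<2$ in norm of $(-1)^{[a,b]}I$, so the two are equal.

For the $2n$ standard basis vectors $a$, rescale $g_a$ to have square $I$. These operators satisfy the defining relations of the Pauli generators on a space of dimension $2^n$, so they are unitarily equivalent to those generators. Hence there is a unitary $G_0$ with $G_0\sigma_aG_0^\dagger\propto g_a$ for all $a$. Put $R=G_0^\dagger U$. By \eqref{eq:fourier},
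\[
\max_p\mu_R(p)\ge\sum_p\mu_R(p)^2=\Ex_a|\ip{g_a}{V_a}|^2\ge1-\delta^2.
\]
Take $G=G_0\sigma_p$ for a maximising $p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GC} D.~Gottesman and I.~L.~Chuang, Nature \textbf{402}, 390 (1999).

\bibitem{Low} R.~A.~Low, \emph{Learning and testing algorithms for the Clifford group}, Phys. Rev. A \textbf{80}, 052314 (2009), arXiv:0907.2833.

\bibitem{MO} A.~Montanaro and T.~J.~Osborne, \emph{Quantum boolean functions} (2008), arXiv:0810.2435.

\bibitem{AKKLR} N.~Alon, T.~Kaufman, M.~Krivelevich, S.~Litsyn and D.~Ron, \emph{Testing Reed-Muller codes}, IEEE Trans. Inform. Theory \textbf{51}, 4032 (2005).

\bibitem{HL} H.~Hatami and S.~Lovett, \emph{Estimating the distance from testable affine-invariant properties}, Proc. 54th IEEE FOCS (2013).

\bibitem{ZCC} B.~Zeng, X.~Chen and I.~L.~Chuang, Phys. Rev. A \textbf{77}, 042313 (2008).

\bibitem{Wang} G.~Wang, \emph{Property testing of unitary operators}, Phys. Rev. A \textbf{84}, 052328 (2011).

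\bibitem{Hinsche} M.~Hinsche, Z.~Bao, P.~van Dordrecht, J.~Eisert, J.~Bri\"et and J.~Helsen, \emph{Clifford testing: algorithms and lower bounds} (2025), arXiv:2510.07164.

\bibitem{GNW} D.~Gross, S.~Nezami and M.~Walter, Commun. Math. Phys. \textbf{385}, 1325 (2021).

\bibitem{BGJ} K.~Bu, W.~Gu and A.~Jaffe, \emph{Quantum higher order Fourier analysis and the Clifford hierarchy} (2025), arXiv:2508.15908.

\bibitem{Bao} Z.~Bao, J.~Bri\"et, D.~Castro-Silva, P.~van Dordrecht and J.~Helsen, \emph{On Clifford hierarchy testing and near-extremizers of noncommutative uniformity norms} (2026), arXiv:2605.26983.

\bibitem{ET} T.~Eisner and T.~Tao, \emph{Large values of the Gowers-Host-Kra seminorms}, J. Anal. Math. \textbf{117}, 133 (2012).

\bibitem{CGYZ} S.~Chen, W.~Gong, Q.~Ye and Z.~Zhang, \emph{Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation} (2024), arXiv:2408.06967.

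\bibitem{Dutt} A.~Dutt, D.~Jacobs, J.~Jeang, S.~Mehraban and V.~Podolskii, \emph{Learning Clifford-structured quantum unitaries and Hamiltonians} (2026), arXiv:2608.09912.

\bibitem{LEO} L.~Leone, J.~Eisert and S.~F.~E.~Oliviero, \emph{The unbearable hardness of deciding about magic} (2026), arXiv:2602.22330.

\bibitem{CGK} S.~X.~Cui, D.~Gottesman and A.~Krishna, \emph{Diagonal gates in the Clifford hierarchy}, Phys. Rev. A \textbf{95}, 012329 (2017), arXiv:1608.06596.

\bibitem{BS} S.~Beigi and P.~W.~Shor, Quantum Inf. Comput. \textbf{10}, 41 (2010).

\bibitem{CHL} A.~M.~Childs, S.-H.~Hung and T.~Li, \emph{Quantum query complexity with matrix-vector products} (2021), arXiv:2102.11349.

\bibitem{GRT} V.~Guruswami, X.~Ren and S.~Tang, \emph{Strong inapproximability for a promise rank problem} (2026), arXiv:2605.11545.

\bibitem{CF} R.~E.~Curto and L.~A.~Fialkow, \emph{Solution of the truncated complex moment problem for flat data}, Mem. Amer. Math. Soc. \textbf{119}, no.~568 (1996).

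\end{thebibliography}
\end{document}
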